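\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\train}{\mathcal{T}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Conformal predictive distributions with evenly spaced atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite differencing a conformal predictive distribution gives a noisy density, because its atoms are irregularly spaced. Existing remedies thin or smooth the atoms, and thereby weaken the validity guarantee. We ask whether the conformity measure can instead be chosen so that the atoms are evenly spaced from the start. We prove that this is possible if and only if the covariate distribution has no point masses. For all such distributions with a conditional density, a single sequence of deterministic, permutation-symmetric conformity measures makes the unsmoothed finite-difference density consistent in $L^1$. The resulting predictive distributions are monotone for every dataset and exactly valid under exchangeability. With $n$ calibration points and a sufficiently accurate model, the error in the spacing is $O(n^{-1/3}\log^{3/2}n)$, which no conformal predictive system can improve by more than a logarithmic factor. For split conformal systems the same error is asymptotically at least $1/e$, even when the model is correct. The construction combines the modular sum of hat-guessing games with the Leighton--Shor matching theorem.
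\end{abstract}

\section{Introduction}

A conformal predictive system turns a regression model into a probability forecast whose randomized probability integral transform (PIT) is exactly uniform under exchangeability \citep{lspm,split-cpd}. With $n$ calibration points, the forecast is a step function that rises by $1/(n+1)$ at each of $n$ \emph{conformal atoms}. As an estimate of a distribution function it is well understood. \citet{universal} constructed a system that converges weakly to the true conditional law under every distribution, and \citet{calibrators} showed that conformalizing a correct model moves its distribution function by an amount of order $n^{-1/2}$.

Likelihoods, Bayesian updates and statements about shape call for a density. \citet{tudor} studied how to obtain one from a conformal predictive distribution. The obvious candidate spreads mass $1/(n+1)$ uniformly between consecutive atoms, and they observed that it is very noisy. They proposed two repairs: quantile matching, which retains $q$ quantile levels, and kernel smoothing within a tolerance $\eps$ of the step function. Their bounds on the deviation of the PIT from uniformity contain the additional terms $1/q$ and $\eps$, respectively. Related post-processing steps include interpolation of the calibration map \citep{marx} and kernel smoothing of recalibrated distributions \citep{dheur,wang}. All of these methods take the atoms as given.

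The atoms, however, depend on the conformity measure, which the statistician is free to choose. This leads to the question of the present article.
\begin{quote}
\emph{Is the noise inherent in conformal prediction, or is there a conformal predictive system whose atoms are so evenly spaced that plain finite differencing recovers the true density?}
\end{quote}
There is good reason to expect a negative answer. An atom is a value of the test response at which its score overtakes one more calibration score. The calibration responses look locally like a Poisson process, so even spacing asks the test point to overtake randomly placed competitors at a constant rate. The same symmetric rule must achieve this for nearly all of the $n+1$ observations at once. Nevertheless, we show that it can be done whenever the covariates tell the observations apart. The covariates need not carry any information about the response.

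We obtain the following results.
\begin{itemize}
\item Finite differencing is inconsistent for every split conformal system with continuously distributed scores. If the covariate distribution has a point mass, it is inconsistent for every conformal predictive system (Theorem~\ref{thm:obstructions}).
\item We construct a conformal predictive system, the \emph{comb system}, which is monotone for every dataset (Theorem~\ref{thm:cps}), and we bound the unevenness of its atoms in finite samples (Theorem~\ref{thm:spacing}).
\item Its finite-difference density is $L^1$-consistent for every distribution that has a conditional density and no covariate point mass (Corollary~\ref{cor:dichotomy}). For these distributions this strengthens the weak convergence obtained by \citet{universal} to convergence in total variation, with no loss of validity.
\item With an accurate model the comb system attains the rate $n^{-1/3}\log^{3/2}n$, while every conformal predictive system has error at least of order $(n\log n)^{-1/3}$ (Theorem~\ref{thm:lower}).
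\end{itemize}

Section~\ref{sec:prelim} recalls conformal predictive systems and introduces a measure of uneven spacing. Section~\ref{sec:fail} proves the negative results. Section~\ref{sec:comb} defines the comb system, and Section~\ref{sec:accuracy} analyzes its atoms. Section~\ref{sec:lower} gives the lower bound on the rate and discusses limitations. Three auxiliary lemmas are proved in the appendix.

\section{Conformal atoms and their spacings}\label{sec:prelim}

Observations are pairs $Z_j=(X_j,Y_j)\in\R^d\times\R$. The calibration set is $Z_1,\dots,Z_n$, and the test observation is $Z_N$, where $N:=n+1$. All procedures may depend on a training set $\train$ that is independent of $Z_1,\dots,Z_N$. We write $|A|$ for Lebesgue measure, $\#A$ for cardinality, and $\lesssim$ for inequality up to an absolute constant.

\begin{definition}[Conformal transducer]
A \emph{conformity measure} is a measurable map $(z_1,\dots,z_N)\mapsto(E_1,\dots,E_N)\in\R^N$ such that permuting the observations permutes the scores in the same way. For $z_N=(x_N,y)$ let
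\[
r^-(y):=\#\{j\le n:E_j<E_N\},\qquad r^+(y):=\#\{j\le n:E_j\le E_N\}.
\]
The associated \emph{conformal transducer} is
\[
Q_n(y,\tau):=\frac{(1-\tau)r^-(y)+\tau r^+(y)+\tau}{N},\qquad \tau\in[0,1].
\]
The measure is called \emph{split} if $E_j=g(z_j)$ for a function $g$ determined by $\train$.
\end{definition}

\begin{definition}[Conformal predictive system]\label{def:cps}
A conformal transducer is a \emph{conformal predictive system} (CPS) if, for all $z_1,\dots,z_n$ and $x_N$, the functions $r^-$ and $r^+$
\begin{enumerate}
\item are non-decreasing,
\item tend to $0$ at $-\infty$ and to $n$ at $+\infty$, and
\item agree outside a finite set.
\end{enumerate}
Its \emph{conformal atoms} are $C_{(k)}:=\inf\{y:r^-(y)\ge k\}$ for $1\le k\le n$. With $C_{(0)}:=-\infty$ and $C_{(N)}:=+\infty$, its \emph{gaps} are the open intervals $G_k:=(C_{(k)},C_{(k+1)})$ for $0\le k\le n$.
\end{definition}

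The first two conditions give the monotonicity and boundary conditions of \citet{lspm}. The third excludes scores that are tied on whole intervals. Together they imply $r^-=r^+=k$ on $G_k$, so that $Q_n(y,\tau)=(k+\tau)/N$ there. This is the form of predictive distribution considered by \citet{tudor}.

Validity holds for every conformal transducer, in the following conditional form \citep{alrw}.

\begin{lemma}\label{lem:validity}
Let $Z_1,\dots,Z_N$ be exchangeable and let $\tau\sim\mathrm{Unif}[0,1]$ be independent of all data. Conditionally on $\train$ and on the multiset $\{Z_1,\dots,Z_N\}$, the variable $Q_n(Y_N,\tau)$ is uniform on $[0,1]$.
\end{lemma}

Our statements about accuracy are made under the following assumption, which plays no role in validity.

\begin{assumption}\label{ass:iid}
The $Z_j$ are independent copies of $(X,Y)$, and $Y$ has a conditional Lebesgue density $f(\cdot\mid x)$ given $X=x$, with distribution function $F(\cdot\mid x)$.
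\end{assumption}

\begin{definition}[Finite-difference density and spacing defect]
The \emph{finite-difference density} $\hat f_n$ equals $1/(N|G_k|)$ on each nonempty bounded gap $G_k$, and zero elsewhere. With $P_k:=\int_{G_k}f(y\mid X_N)\,dy$, the \emph{spacing defect} is
\begin{equation}\label{eq:defect}
D_n:=\frac12\sum_{k=0}^n\Bigl|P_k-\frac1N\Bigr|=\sum_{k=0}^n\Bigl(P_k-\frac1N\Bigr)_+=\sum_{k=0}^n\Bigl(\frac1N-P_k\Bigr)_+ .
\end{equation}
\end{definition}

Thus $D_n$ is the statistic of \citet{sherman}, applied to the conformal atoms on the true probability scale. It is also the total variation distance between $\mathrm{Unif}[0,1]$ and the conditional law of $Q_n(Y_N,\tau)$ given $\train,Z_1,\dots,Z_n,X_N$. The next lemma shows that it governs the error of finite differencing. The proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:density}
Write $f=f(\cdot\mid X_N)$ and $\omega(\delta):=\sup_{0\le s\le\delta}\|f(\cdot+s)-f\|_1$. For every $\delta>0$ and every bounded interval $I$,
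\[
D_n\le\|\hat f_n-f\|_1\le 2D_n+6\,\omega(\delta)+\frac{2|I|/\delta+4}{N}+2\int_{\R\setminus I}f .
\]
\end{lemma}

Take $\delta=n^{-1/2}$ and $I=[-n^{1/4},n^{1/4}]$. Continuity of translation in $L^1$ and dominated convergence show that, for a fixed distribution,
\begin{equation}\label{eq:equivalence}
\E\|\hat f_n-f(\cdot\mid X_N)\|_1\to0\quad\Longleftrightarrow\quad \E D_n\to0 .
\end{equation}
The lower bound in Lemma~\ref{lem:density} holds for any function that gives each gap mass at most $1/N$. Our negative results therefore apply to every way of interpolating between the atoms.

\section{When finite differencing fails}\label{sec:fail}

We first identify two situations in which the noise cannot be avoided. Part (a) below follows directly from Sherman's computation. Part (b) is in the spirit of the theorem of \citet{robbins} that symmetric distribution-free tolerance limits must be order statistics.

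\begin{theorem}\label{thm:obstructions}
Let Assumption~\ref{ass:iid} hold.
\begin{enumerate}
\item[(a)] For a split CPS such that $g(X,Y)$ has a continuous distribution function given $\train$, we have $\E D_n\ge(1-1/N)^N$, which tends to $1/e$.
\item[(b)] For every CPS,
\[
\E D_n\ge\frac{n}{e(n+1)}\sum_{x}\prob(X=x)^3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Delta$ is one of the $s+1$ spacings of $s$ independent uniform points in $[0,1]$, then
\begin{equation}\label{eq:spacing}
\E\Bigl(\frac1N-\Delta\Bigr)_+=\int_0^{1/N}\bigl(1-(1-u)^s\bigr)\,du .
\end{equation}

(a) The average of $P_k$ over $X_N$ is the probability that a new score has exactly $k$ calibration scores below it. This is a spacing of $n$ uniform points. Apply Jensen's inequality to the last expression in \eqref{eq:defect}, and use \eqref{eq:spacing} with $s=n$.

(b) Let $s$ be the number of $j\le n$ with $X_j=X_N$. For such a $j$ and $y=Y_j$, observations $j$ and $N$ coincide, so symmetry forces $E_j=E_N$. Hence $r^-(Y_j)<r^+(Y_j)$, and $Y_j$ is a conformal atom. These $s$ atoms cut the line into $s+1$ intervals, each of which contains a nonempty gap. Given the covariates, the probabilities of these intervals under $f(\cdot\mid X_N)$ are the spacings of $s$ uniform points. By \eqref{eq:defect} and \eqref{eq:spacing},
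\[
\E[D_n\mid X_1,\dots,X_N]\ge(s+1)\int_0^{1/N}(1-e^{-su})\,du\ge\frac{s(s+1)}{eN^2},
\]
where we used $a-1+e^{-a}\ge a^2/e$ for $a=s/N\in[0,1]$. Given $X_N=x$, the count $s$ is binomial with parameters $n$ and $w=\prob(X=x)$. Therefore $s(s+1)$ has conditional mean $n(n-1)w^2+2nw\ge nNw^2$. Averaging over $X_N$ gives the claim.
\end{proof}

An evenly spaced system must therefore let the calibration scores depend on the test response, and it must make use of the covariates even when they are independent of the responses.

\section{The comb system: an exactly valid construction}\label{sec:comb}

The idea is to divide the observations into two teams and to arrange the scores of each team like the teeth of a comb, at unit distance apart except for a few holes. As the test response grows, its own comb slides past the other one, so opponents are overtaken at regular intervals. Teammates are also overtaken, at irregular times. Each time this happens, the test point moves back by one tooth and gives up one opponent. The irregular gains and losses cancel exactly.

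Fix an integer $K\ge2$ and put
\[
M:=\frac{N}{2K},\qquad \eta:=\frac1K .
\]
Let $\tilde f(\cdot\mid x)$ be a strictly positive conditional density fitted on $\train$, with distribution function $\tilde F(\cdot\mid x)$. As in \citet{calibrators} and \citet{dcp}, we start from the model's PIT values, and set
\[
v_j:=\tilde F(y_j\mid x_j)\in(0,1),\qquad t_j:=Kv_j\in(0,K).
\]
Suppose that $x_1,\dots,x_N$ are distinct, and sort them lexicographically. The observations in odd positions form one \emph{team}, and those in even positions form the other. Within a team of size $m$ we renumber the members $1,\dots,m$ in this order. Neither the teams nor the numbering depend on the responses.

\subsection*{Ordering and spacing one team}

\begin{definition}[Slots]
Let $S:=t_1+\dots+t_m$ be the sum over a team. For $\sigma\in\R$, the \emph{slot} of member $j$ at \emph{time} $\sigma$ is
\[
a_j(\sigma):=\text{the unique point of }\ \tfrac jm+\Z\ \text{ in }\ [t_j-\sigma,\;t_j-\sigma+1).
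\]
Member $j$ \emph{precedes} member $i$, written $j\prec i$, if $a_j(S)<a_i(S)$.
\end{definition}

Different members have different slots, so $\prec$ is a strict total order. Each function $a_j(\cdot)$ is non-increasing. The essential property is that $a_i(S)$ does not depend on $t_i$, because $t_i-S$ does not. This is the modular-sum device of hat-guessing games \citep{butler}, which have also been used to derandomize auctions \citep{aggarwal}. The covariates supply the players' names.

\begin{definition}[Chains and heights]\label{def:height}
A \emph{chain from $i$} is a sequence $(j_0,\sigma_0),\dots,(j_k,\sigma_k)$ of team members and times, with $k\ge0$, such that $j_0=i$, $S=\sigma_0\le\dots\le\sigma_k$, and the slots $\zeta_l:=a_{j_l}(\sigma_l)$ are strictly increasing. The \emph{height} of $i$ is
\begin{equation}\label{eq:height}
h_i:=MS+\inf\bigl\{M(1+\eta)\zeta_k+M\eta\,\sigma_k-k\bigr\},
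\end{equation}
where the infimum is over all chains from $i$.
\end{definition}

A member's slot never increases with time, so the members of a chain are distinct. In particular $k<m$ and $h_i$ is finite. Formula \eqref{eq:height} is a two-parameter analogue of the waiting-time formula of \citet{lindley}. Its purpose is to enforce the following two properties for every dataset.

\begin{lemma}\label{lem:height}
\begin{enumerate}
\item[(a)] If $j\prec i$, then $h_i\ge h_j+1$.
\item[(b)] If $v_i$ increases by $\Delta\ge0$ and the other values stay fixed, then $h_i$ increases by at least $N\Delta/2$, and every member that preceded $i$ still does.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Placing $(j,S)$ in front of a chain from $i$ gives a chain from $j$ with the same last element and one more step.

(b) The sum becomes $S'=S+K\Delta$. The slot of $i$ at the current sum is unchanged, and so are the functions $a_j(\cdot)$ for $j\ne i$. Since $a_j(S')\le a_j(S)$, the second claim follows. A chain from $i$ for the new data contains $i$ only in its first element. Replacing that element by $(i,S)$ gives a chain for the old data, with the same $k$ and $\zeta_k$ and with no larger $\sigma_k$. Hence the infimum in \eqref{eq:height} does not decrease, while $MS$ increases by $MK\Delta=N\Delta/2$.
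\end{proof}

\subsection*{Merging the two teams}

Call an observation \emph{extreme} if its value $v_j$ is the smallest or the largest of all $N$ values, and \emph{interior} otherwise. Extreme observations are treated separately only to meet the boundary conditions.

\begin{definition}[Teeth]
For an interior observation $i$, let $\pi_i$ be the number of interior members of its team that precede it. Its \emph{tooth} is
\begin{equation}\label{eq:tooth}
p_i:=2h_i-\pi_i .
\end{equation}
\end{definition}

If $j\prec i$ are interior, Lemma~\ref{lem:height}(a) gives $h_i-h_j\ge\pi_i-\pi_j$, and therefore
\begin{equation}\label{eq:separated}
p_i-p_j\ge\pi_i-\pi_j\ge1 .
\end{equation}
So the teeth of a team are ordered by $\prec$ and are at least one unit apart. Algorithm~\ref{alg:comb} collects the steps. We call its conformal transducer the \emph{comb system}.

\begin{algorithm}
\caption{Comb Conformity Measure}\label{alg:comb}
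\begin{algorithmic}[0]
\State \textbf{Input:} Observations $z_1,\dots,z_N$, fitted model $\tilde F$, integer $K\ge2$.
\State \textbf{Algorithm:} Compute $v_j=\tilde F(y_j\mid x_j)$ for all $j$.
\State If two covariates coincide, return $E_j=v_j$ for all $j$.
\State Otherwise form the two teams, and compute the heights \eqref{eq:height} and the teeth \eqref{eq:tooth}.
\State \textbf{Output:}
\[
E_j=\begin{cases}
-2&\text{if }v_j=\min_l v_l,\\
\arctan p_j&\text{if observation $j$ is interior},\\
2&\text{otherwise.}
\end{cases}
\]
\end{algorithmic}
\end{algorithm}

\begin{remark}[Evaluating the heights]\label{rem:compute}
We have $a_j(\sigma)=\zeta$ exactly when $\zeta\in j/m+\Z$ and $t_j-\zeta\le\sigma<t_j-\zeta+1$. Once the members and slots of a chain are fixed, the best times are thus the earliest ones, $\sigma_l=\max\{\sigma_{l-1},t_{j_l}-\zeta_l\}$. Since $\zeta_l+\sigma_l\in(0,K+1)$, both $\zeta_l$ and $\sigma_l$ increase by less than $K+1$ along a chain. Only $O(mK)$ slots and $O(mK)$ times matter, so the heights are measurable and can be found by dynamic programming in polynomial time.
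\end{remark}

\begin{theorem}\label{thm:cps}
For every $n\ge1$, every $K\ge2$ and every strictly positive $\tilde f$, the comb system is a conformal predictive system. In particular, $Q_n(Y_N,\tau)$ is exactly uniform under exchangeability.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:comb} does not use the order in which the observations are listed, so it defines a conformity measure. Fix $z_1,\dots,z_n$ and $x_N$. The map $y\mapsto v=\tilde F(y\mid x_N)$ is an increasing bijection from $\R$ onto $(0,1)$, and we regard $r^\pm$ as functions of $v$. If two covariates coincide, the conditions of Definition~\ref{def:cps} are immediate. Suppose that the covariates are distinct.

Let $v_-$ and $v_+$ be the smallest and largest of the $n$ calibration values, attained $n_-$ and $n_+$ times. The pair $(r^-,r^+)$ equals $(0,0)$ for $v<v_-$, $(0,n_-)$ at $v_-$, $(n-n_+,n)$ at $v_+$, and $(n,n)$ for $v>v_+$. For $v\in(v_-,v_+)$, both counts lie between $n_-$ and $n-n_+$. It remains to check monotonicity and the number of ties on this interval.

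On $(v_-,v_+)$ the set of extreme observations is fixed, and hence so is the set $\mathcal P$ of teeth of the opposing team. Write $h(v)$, $\pi(v)$ and $p(v)$ for the quantities belonging to the test observation. By \eqref{eq:separated},
\begin{equation}\label{eq:rank}
\begin{aligned}
r^-(v)&=n_-+\pi(v)+\#\{p'\in\mathcal P:p'<p(v)\},\\
r^+(v)&=n_-+\pi(v)+\#\{p'\in\mathcal P:p'\le p(v)\}.
\end{aligned}
\end{equation}
Increase $v$. By Lemma~\ref{lem:height}(b), $\pi$ increases by an integer $k\ge0$ and $h$ does not decrease, so $p$ decreases by at most $k$. The points of $\mathcal P$ are at least one unit apart, so a half-open interval of length at most $k$ contains at most $k$ of them. Thus neither count in \eqref{eq:rank} decreases.

Finally, $(v_-,v_+)$ splits into finitely many intervals on which $\pi$ is constant. On each of them $p$ is strictly increasing, so $p(v)\in\mathcal P$ for only finitely many $v$. Validity follows from Lemma~\ref{lem:validity}.
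\end{proof}

The usual sufficient condition for a CPS requires the test score to increase and every other score to decrease with the test response \citep{universal}. The comb measure does not satisfy it. An opponent that has been overtaken can get ahead again, and only the total count is monotone.

\section{Consistency of the finite-difference density}\label{sec:accuracy}

We measure the error of the fitted model by
\[
\rho:=\frac12\,\E\int\bigl|\tilde f(y\mid X)-f(y\mid X)\bigr|\,dy ,
\]
where the expectation includes the training set. The main result of this article is the following bound. It requires no smoothness of $f$, and its constants do not depend on $d$.

\begin{theorem}\label{thm:spacing}
There is an absolute constant $c_0>0$ with the following property. Let Assumption~\ref{ass:iid} hold, suppose that $\prob(X=x)=0$ for all $x$, and let
\begin{equation}\label{eq:K}
2\le K\le c_0N^{1/3}(\log N)^{-1/2}.
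\end{equation}
Then the comb system satisfies
\[
\E D_n\lesssim\eps\log\frac4\eps,\qquad\text{where }\ \eps:=\rho+\frac1K .
\]
\end{theorem}

The proof has three parts. We show that a gap can be too long only while the test tooth lies in a hole of the opposing comb, that the holes have small total length, and that the test tooth does not linger in them.

\subsection*{Long gaps come from holes}

We keep the notation of the proof of Theorem~\ref{thm:cps}, with distinct covariates. Define
\[
\Gamma:=\bigcup_{p'\in\mathcal P}(p',p'+1],\qquad
\ell_k:=\bigl|\{v\in(0,1):r^-(v)=k\}\bigr| .
\]
The union is disjoint by \eqref{eq:separated}, and $\ell_k$ is the probability of $G_k$ under the fitted model.

\begin{lemma}\label{lem:gaps}
For every dataset with distinct covariates,
\[
\sum_{k=0}^n\Bigl(\ell_k-\frac1N\Bigr)_+\le 1-(v_+-v_-)+\bigl|\{v\in(v_-,v_+):p(v)\notin\Gamma\}\bigr| .
\]
\end{lemma}

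\begin{proof}
For $v\in(v_-,v_+)$ put
\[
\tilde r(v):=n_-+\pi(v)+\bigl|\Gamma\cap(-\infty,p(v)]\bigr| .
\]
By \eqref{eq:rank}, $r^-=\lceil\tilde r\rceil$. The last term is a non-decreasing $1$-Lipschitz function of $p=2h-\pi$, and both $h$ and $\pi$ are non-decreasing in $v$. Hence $\tilde r$ is non-decreasing.

The set $\{v\in(v_-,v_+):r^-(v)=k,\ p(v)\in\Gamma\}$ is a finite disjoint union of intervals, on each of which $\pi$ is constant and $p$ stays in a single interval $(p',p'+1]$. For $v<v'$ in one such interval, Lemma~\ref{lem:height}(b) gives
\[
\tilde r(v')-\tilde r(v)=2\bigl(h(v')-h(v)\bigr)\ge N(v'-v).
\]
Since $\tilde r$ is non-decreasing and lies in $(k-1,k]$ on all these intervals, their total length is at most $1/N$. Thus $(\ell_k-1/N)_+$ is at most the measure of the remaining part of $\{r^-=k\}$. Sum over $k$.
\end{proof}

\subsection*{The combs have few holes}

Call the numbers $T_1,\dots,T_m$ \emph{regular} if, for all real $u_1\le\dots\le u_m$,
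\begin{equation}\label{eq:regular}
\#\{j:u_j-1<T_j\le u_j\}\le M+\frac{M\eta}{2}\,(u_m-u_1+1).
\end{equation}
In words, no band of unit thickness along an increasing curve contains many more points than expected. The next lemma is the source of the restriction \eqref{eq:K}. It is derived in Appendix~\ref{app} from the theorem of \citet{leighton}.

\begin{lemma}\label{lem:regular}
Let $|m-N/2|\le1/2$ and let \eqref{eq:K} hold with a sufficiently small absolute constant $c_0$. Independent uniform variables $T_1,\dots,T_m$ on $(0,K)$ fail to be regular with probability $\lesssim1/N$.
\end{lemma}

\begin{lemma}\label{lem:range}
Suppose that the values $t_1,\dots,t_m$ of a team agree with a regular sequence $T_1,\dots,T_m$ in all but at most $b$ places. Then every height in the team satisfies
\[
-3M-b\le h_i\le\frac N2+3M .
\]
\end{lemma}

\begin{proof}
For every chain from $i$ we have $\zeta_0+S\in[t_i,t_i+1)\subset(0,K+1)$. The chain with $k=0$ gives
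\[
h_i\le M(1+\eta)(\zeta_0+S)\le M(1+\eta)(K+1)\le\frac N2+3M .
\]

For the lower bound take any chain, and put $\Delta\zeta:=\zeta_k-\zeta_0$ and $\Delta\sigma:=\sigma_k-\sigma_0$. Group its elements according to the integer $q$ for which $\zeta_l\in(q,q+1]$. There are at most $\Delta\zeta+2$ groups. Within a group, $\zeta_l=q+j_l/m$, so the indices $j_l$ increase along the chain. The numbers $u_{j_l}:=\zeta_l+\sigma_l$ also increase, and the definition of the slots gives $u_{j_l}-1<t_{j_l}\le u_{j_l}$.

For each group, extend these numbers to a non-decreasing sequence $u_1,\dots,u_m$ with the same minimum and maximum, and apply \eqref{eq:regular}. The ranges $u_m-u_1$ of the different groups add up to at most $\Delta\zeta+\Delta\sigma$. The members of the chain are distinct, and at most $b$ of them have $t_j\ne T_j$. Therefore
\begin{align*}
k&\le b+\Bigl(M+\frac{M\eta}2\Bigr)(\Delta\zeta+2)+\frac{M\eta}2(\Delta\zeta+\Delta\sigma)\\
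&\le b+3M+M(1+\eta)\Delta\zeta+M\eta\,\Delta\sigma .
\end{align*}
Substituting into \eqref{eq:height} gives $h_i\ge M(1+\eta)(\zeta_0+S)-3M-b\ge-3M-b$.
\end{proof}

\subsection*{Time spent in the holes}

The test tooth moves back whenever it overtakes a teammate, so it can cross the same hole repeatedly. The following deterministic lemma, proved in Appendix~\ref{app}, limits this effect.

\begin{lemma}\label{lem:occupation}
Let $\nu$ be a finite sum of unit point masses on $\R$, and let $p$ be a function on an interval such that
\begin{equation}\label{eq:drift}
p(s')-p(s)\ge2(s'-s)-\nu\bigl((s,s']\bigr)\qquad\text{whenever }s<s'.
\end{equation}
Fix an integer $L\ge1$, and call $s$ \emph{crowded} if $\nu((s,s+k/2])\ge k$ for some integer $k\ge L$. For every Borel set $H$, the points of $p^{-1}(H)$ that are not crowded form a set of measure at most $L|H|/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:spacing}]
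\emph{Step 1: coupling with uniform values.}
Condition on $\train$ and on all covariates, which are almost surely distinct. This fixes the teams and their numbering. The variables $V_j=\tilde F(Y_j\mid X_j)$ are then independent and almost surely distinct. Let $\rho_j$ be the total variation distance between the conditional law of $V_j$ and $\mathrm{Unif}(0,1)$, so that $\E\rho_j=\rho$ for each of the original indices $j\le N$. By maximal coupling there are independent uniform variables $T_j$ on $(0,K)$ such that $T_j\ne KV_j$ with conditional probability $\rho_j$. The number $B$ of such disagreements has $\E B=N\rho$. By Lemma~\ref{lem:regular}, the event $\mathcal R$ that the $T_j$ are regular in both teams satisfies $\prob(\mathcal R^c)\lesssim1/N$.

Replacing the law of $V_N$ by the uniform law gives
\[
D_n\le\rho_N+\sum_k\Bigl(\ell_k-\frac1N\Bigr)_+,\qquad
\E\bigl[1-(v_+-v_-)\bigr]\le\rho+\prob(V_N\text{ is extreme})=\rho+\frac2N .
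\]
With $A:=\{v\in(v_-,v_+):p(v)\notin\Gamma\}$, Lemma~\ref{lem:gaps} yields
\begin{equation}\label{eq:reduction}
\E D_n\le2\rho+\frac2N+\prob(\mathcal R^c)+\E\bigl[|A|\ind_{\mathcal R}\bigr].
\end{equation}

\smallskip
\noindent\emph{Step 2: the length of the holes.}
Suppose that $\mathcal R$ occurs, and let $v\in(v_-,v_+)$ be any candidate test value. Lemma~\ref{lem:range} applies to both teams with $b=B+1$. Exactly two observations are extreme, so each team has at least $N/2-3$ interior members. The first of them has $\pi_i=0$, and the last has $\pi_i\ge N/2-4$. By \eqref{eq:tooth} and \eqref{eq:separated}, all teeth lie between $-6M-2b$ and $N/2+6M+4$. Hence the interval
\[
I:=[-6M-2b,\;N/2+6M+5]
\]
contains both $p(v)$ and $\Gamma$, while $|\Gamma|\ge N/2-3$. The set $H:=I\setminus\Gamma$ does not depend on $v$, and
\begin{equation}\label{eq:holes}
A\subset\{v:p(v)\in H\},\qquad |H|\le12M+2B+10 .
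\end{equation}

\smallskip
\noindent\emph{Step 3: the times at which teammates are overtaken.}
Let $i$ be the number of the test observation within its team. The quantity $\theta:=a_i(S)+S-t_i\in[0,1)$ does not depend on $v$. For a teammate $j$, let $\beta_j\in(0,1)$ be the fractional part of $(i-j)/m$. The largest point of $j/m+\Z$ below $a_i(S)$ is $a_i(S)-\beta_j$, and $a_j(S)$ is the smallest point of $j/m+\Z$ that is at least $t_j-S$. Consequently
\[
j\prec i\iff t_j-S\le a_i(S)-\beta_j\iff t_j+\beta_j\le Kv+\theta .
\]
Change variables to $s:=M(Kv+\theta)\in[0,N]$, so that $ds=(N/2)\,dv$. Let $\nu$ have a unit mass at $M(t_j+\beta_j)$ for each teammate $j\ne i$. Between $s$ and $s'>s$, the count $\pi$ increases by at most $\nu((s,s'])$, and by Lemma~\ref{lem:height}(b) the height increases by at least $s'-s$. So $p=2h-\pi$ satisfies \eqref{eq:drift}. Let $\Xi$ be the set of crowded points of $[0,N]$. Lemma~\ref{lem:occupation} and \eqref{eq:holes} show that, on $\mathcal R$,
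\begin{equation}\label{eq:A}
|A|\le\frac{L(12M+2B+10)}{N}+\frac{2|\Xi|}{N}.
\end{equation}

\smallskip
\noindent\emph{Step 4: crowded points are rare.}
We have $\nu\le\nu^0+\nu^1$, where $\nu^0$ is defined like $\nu$ with $T_j$ in place of $t_j$, and $\nu^1$ consists of the at most $B$ masses of $\nu$ for which $t_j\ne T_j$. If $s$ is crowded, then for some $k\ge L$,
\[
\nu^0\bigl((s,s+k/2]\bigr)\ge\frac{3k}4\qquad\text{or}\qquad\nu^1\bigl((s,s+k/2]\bigr)\ge\frac k4 .
\]
Under our conditioning, $\nu^0$ consists of at most $N/2$ independent points, each with density at most $1/(MK)=2/N$. For fixed $s$ and $k$, the first count is thus a sum of independent indicators with mean at most $k/2$. By Chernoff's inequality, the first alternative has probability at most $e^{-k/20}$. Under the second alternative, $s$ belongs to a closed interval whose $\nu^1$-mass is at least half its length. By the weak-type Hardy--Littlewood maximal inequality for measures, such points form a set of measure $\lesssim B$. Summing the first bound over $k\ge L$ and integrating over $s$, we obtain
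\[
\E|\Xi|\lesssim Ne^{-L/20}+N\rho .
\]
Insert this and \eqref{eq:A} into \eqref{eq:reduction}. Since $M/N=1/(2K)$ and $1/N\le1/K$, we get $\E D_n\lesssim L\eps+e^{-L/20}$. The choice $L=\lceil20\log(4/\eps)\rceil$ completes the proof.
\end{proof}

\subsection*{A characterization}

We can now answer the question of the introduction. We use the theorem of \citet{gyorfi} that a partitioning estimate $\check f$ of the conditional density is universally consistent: as the size of an i.i.d.\ training set tends to infinity, $\E\int|\check f(y\mid X)-f(y\mid X)|\,dy\to0$ for every distribution that has a conditional density.

\begin{corollary}\label{cor:dichotomy}
Let Assumption~\ref{ass:iid} hold, and let $\train$ be an i.i.d.\ sample from the same distribution whose size tends to infinity with $n$. There is a sequence of conformal predictive systems with
\[
\E\int\bigl|\hat f_n(y)-f(y\mid X_N)\bigr|\,dy\longrightarrow0
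\]
if and only if $\prob(X=x)=0$ for every $x$. A single sequence of comb systems achieves this for all such distributions.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{thm:obstructions}(b) and \eqref{eq:equivalence}. For sufficiency, let $\varphi$ be the standard normal density. Replace $\check f$ by $\varphi$ on covariate cells that contain no training point, which at most doubles its error, and put $\tilde f:=(1-1/N)\check f+\varphi/N$. Then $\tilde f>0$ and $\rho\to0$. The choice $K=\max\{2,\lfloor N^{1/4}\rfloor\}$ satisfies \eqref{eq:K} for large $N$. Apply Theorem~\ref{thm:spacing} and \eqref{eq:equivalence}.
\end{proof}

\begin{remark}[Discrete covariates]
The weakly consistent system of \citet{universal} attaches an independent uniform number to each observation. If we allow the same, this number can be appended to the covariate, which removes all point masses and leaves $f$ unchanged. The finite-difference density of the comb system is then consistent for every distribution that has a conditional density.
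\end{remark}

\section{A lower bound for all conformal predictive systems}\label{sec:lower}

The exponent $1/3$ in \eqref{eq:K} is not an artifact of the construction. We show that atoms can be evenly spaced only if they are displaced from the true quantiles. Define
\[
\kappa_n:=\frac1N+\E\max_{1\le k\le n}\Bigl|F(C_{(k)}\mid X_N)-\frac kN\Bigr| .
\]
Since $F(C_{(k)}\mid X_N)=P_0+\dots+P_{k-1}$, we have $\kappa_n\le1/N+\E D_n$. The proof below is a covariance argument of Cram\'er--Rao type, with validity in the role of unbiasedness.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{ass:iid} hold. Every CPS with $\kappa_n\le1/512$ satisfies
\begin{equation}\label{eq:tradeoff}
\E D_n\gtrsim\frac1{\sqrt{N\kappa_n\log N}+\log N}.
\end{equation}
Consequently, once $N$ exceeds an absolute constant, every CPS satisfies $\E D_n\gtrsim(N\log N)^{-1/3}$. This holds even if the conformity measure is chosen with knowledge of the true distribution.
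\end{theorem}

\begin{proof}
Let $W:=Q_n(Y_N,\tau)$ and $U_j:=F(Y_j\mid X_j)$. The $U_j$ are independent and uniform. If $Y_N\in G_k$, then $W\in[k/N,(k+1)/N]$, and $U_N$ lies between $F(C_{(k)}\mid X_N)$ and $F(C_{(k+1)}\mid X_N)$. Hence $\E|W-U_N|\le\kappa_n$.

Divide $[0,1]$ into $J:=\lfloor1/(128\kappa_n)\rfloor\ge4$ equal intervals $I_1,\dots,I_J$. If $W$ and $U_N$ fall in different intervals, then either $|W-U_N|\ge1/(16J)$, or $U_N$ is within $1/(16J)$ of a division point. Each of these events has probability at most $1/8$. So $W$ and $U_N$ fall in the same interval with probability at least $3/4$.

Put $\Lambda_l:=\#\{j\le n:U_j\in I_l\}-n/J$. The variable $\Lambda_l+\ind\{U_N\in I_l\}$ is a function of the multiset $\{Z_1,\dots,Z_N\}$. Lemma~\ref{lem:validity} therefore gives
\begin{align*}
0&=\sum_{l=1}^J\E\Bigl[\Bigl(\ind\{W\in I_l\}-\frac1J\Bigr)\bigl(\Lambda_l+\ind\{U_N\in I_l\}\bigr)\Bigr]\\
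&\ge\sum_{l=1}^J\E\Bigl[\Bigl(\ind\{W\in I_l\}-\frac1J\Bigr)\Lambda_l\Bigr]+\frac34-\frac1J .
\end{align*}
Given $\train,Z_1,\dots,Z_n,X_N$, the $\Lambda_l$ are constants and the law of $W$ is at total variation distance $D_n$ from the uniform law. It follows that
\[
\frac12\le2\,\E\Bigl[D_n\max_l|\Lambda_l|\Bigr].
\]
Since $J\le N$, Bernstein's inequality and a union bound provide a number $\lambda\lesssim\sqrt{(N/J)\log N}+\log N$ such that $\max_l|\Lambda_l|>\lambda$ with probability at most $1/(8N)$. As $D_n\max_l|\Lambda_l|\le N$ always, we obtain $1/4\le\lambda\,\E D_n+1/8$. Together with $1/J\le256\kappa_n$, this proves \eqref{eq:tradeoff}.

For the last claim put $\bar D:=\E D_n+1/N\ge\kappa_n$. Either $\bar D>1/512$, or \eqref{eq:tradeoff} gives $\bar D\bigl(\sqrt{N\bar D\log N}+\log N\bigr)\gtrsim1$. In both cases $\bar D\gtrsim(N\log N)^{-1/3}$, and the term $1/N$ is negligible for large $N$.
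\end{proof}

\subsection*{Gaussian responses}

Suppose that $f(\cdot\mid x)$ is normal with mean $\mu(x)$ and standard deviation $\varsigma(x)$, as in the simulation study of \citet{tudor}. Apply Lemma~\ref{lem:density} with $\delta=\varsigma n^{-1/2}$ and $I=[\mu-\varsigma\sqrt{\log n},\,\mu+\varsigma\sqrt{\log n}]$. Since $\omega(\delta)\le\delta/\varsigma$, the terms other than $2D_n$ are $O(\sqrt{\log n/n})$. Assume that the fitted model has $\rho\lesssim n^{-1/3}$, and take the largest $K$ allowed by \eqref{eq:K}. Theorems~\ref{thm:spacing} and~\ref{thm:lower} then give, for large $n$,
\[
(n\log n)^{-1/3}\lesssim\E\|\hat f_n-f(\cdot\mid X_N)\|_1\lesssim n^{-1/3}\log^{3/2}n
\]
for the comb system, and the left inequality holds for every CPS. The split system built on the same model has error at least $1/e-o(1)$.

\subsection*{Limitations}

We do not know the optimal power of the logarithm. Even spacing also has a price in the accuracy of the quantiles. By \eqref{eq:tradeoff}, a system with $\kappa_n=O(n^{-1/2})$ has $\E D_n$ at least of order $n^{-1/4}(\log n)^{-1/2}$, so no system has both root-$n$ accurate quantiles and a rate-optimal density.

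The comb system preserves the density of a good model while guaranteeing validity under a bad one. We make no claim that it improves the density of a bad model. It also requires the computation of Remark~\ref{rem:compute} for each candidate response, and we have not studied it numerically. Quantile matching is far cheaper, and remains the natural choice when some loss of validity is acceptable.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
We have $\int_{G_k}\hat f_n\le1/N$ for every $k$. This gives the lower bound. It also gives $\int\hat f_n\le1$, and hence $\|\hat f_n-f\|_1\le2\int(f-\hat f_n)_+$.

Call a nonempty gap \emph{short} if its length is at most $\delta$, and \emph{long} otherwise. At most $|I|/\delta+2$ long gaps meet $I$, and each contributes at most $P_k\le(P_k-1/N)_++1/N$ to $\int(f-\hat f_n)_+$. The other long gaps contribute at most $\int_{\R\setminus I}f$ in total. A short gap contributes at most $(P_k-1/N)_++\int_{G_k}|f-\Pi f|$, where $\Pi$ replaces a function by its average on each short gap.

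Let $f_\delta(y):=\delta^{-1}\int_0^\delta f(y+s)\,ds$. Then $\|f-f_\delta\|_1\le\omega(\delta)$ and $\|f_\delta'\|_1\le\omega(\delta)/\delta$. On a short gap, $\int_{G_k}|f_\delta-\Pi f_\delta|\le\delta\int_{G_k}|f_\delta'|$. Since averaging is a contraction in $L^1$, the sum of $\int_{G_k}|f-\Pi f|$ over the short gaps is at most $3\omega(\delta)$. Adding all contributions and doubling gives the upper bound.
\end{proof}

For Lemma~\ref{lem:regular} we use the theorem of \citet{leighton}, in the form given by \citet[Theorem~1.1, with $\alpha=4$]{trillos}. There is an absolute constant $c_1$ such that, for $k\ge2$ independent uniform points in the unit square, the following holds outside an event of probability $\lesssim k^{-2}$: the empirical measure and the uniform measure can be coupled so that coupled points are at distance at most $c_1k^{-1/2}(\log k)^{3/4}$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
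If $c_0$ is small, \eqref{eq:K} forces $N$ to be large and $M\ge N^{2/3}$. Let $\xi_1<\dots<\xi_m$ be the order statistics of an independent uniform sample on $(0,1)$. As a set, the points $(\xi_j,T_j)$ are distributed as $m$ independent uniform points in $(0,1)\times(0,K)$. Divide this rectangle into unit squares $R_1,\dots,R_K$. The number $m_q$ of points in $R_q$ is binomial, with mean within $1$ of $M$. Given these numbers, the points in each square are independent and uniform.

Put $\gamma:=c_2M^{-1/2}(\log N)^{3/4}$, with a sufficiently large absolute constant $c_2$. By \eqref{eq:K}, $\gamma K\le\sqrt2\,c_2c_0^{3/2}$, and we choose $c_0$ so that $\gamma\le\eta/50$. By Bernstein's inequality and the Leighton--Shor theorem, the following holds outside an event of probability $\lesssim KM^{-2}\lesssim1/N$. For every $q$, we have $|m_q-M|\le\gamma M$, and the empirical measure in $R_q$ can be coupled with the uniform measure on $R_q$ within distance $\gamma$. We show that this implies regularity.

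Given $u_1\le\dots\le u_m$, choose a non-decreasing function $u:\R\to[u_1,u_m]$ with $u(\xi_j)=u_j$. The left side of \eqref{eq:regular} counts the sample points in the band
\[
\mathcal B:=\{(\xi,t):u(\xi)-1<t\le u(\xi)\}.
\]
The band has area at most $1$ inside the rectangle, and it meets at most $u_m-u_1+3$ of the squares. A point outside $\mathcal B$ that is within distance $\gamma$ of a point of $\mathcal B$ satisfies
\[
u(\xi)<t\le u(\xi+\gamma)+\gamma\qquad\text{or}\qquad u(\xi-\gamma)-\gamma<t+1\le u(\xi).
\]
On a line $\xi+t=c$, each of these conditions confines $\xi$ to an interval of length at most $\gamma$, because $\xi\mapsto\xi+u(\xi)$ is increasing. Within a unit square, $c$ ranges over an interval of length $2$. Such points therefore occupy area at most $4\gamma$ in each square.

By the coupling, $\mathcal B\cap R_q$ contains at most $m_q(|\mathcal B\cap R_q|+4\gamma)$ sample points. Summing over the squares that meet $\mathcal B$, the total is at most
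\[
M(1+\gamma)\bigl(1+4\gamma(u_m-u_1+3)\bigr)\le M+25\gamma M(u_m-u_1+1).
\]
Since $25\gamma\le\eta/2$, this is \eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occupation}]
Suppose that $p(s_0)=\dots=p(s_L)$ with $s_0<\dots<s_L$, and let $k:=\nu((s_0,s_L])$. By \eqref{eq:drift}, each interval $(s_{l-1},s_l]$ carries at least one unit of mass, so $k\ge L$. Again by \eqref{eq:drift}, $s_L-s_0\le k/2$. Hence $s_0$ is crowded. It follows that $p$ takes any given value at no more than $L$ uncrowded points.

The point masses of $\nu$ divide the domain into finitely many intervals. On each of them, $p$ is strictly increasing and its inverse is $\frac12$-Lipschitz. Let $A_1,A_2,\dots$ be the sets of uncrowded points of $p^{-1}(H)$ in these intervals. Then $|A_l|\le|p(A_l)|/2$, and the Borel sets $p(A_l)\subset H$ cover each point at most $L$ times. Therefore $\sum_l|A_l|\le L|H|/2$.
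\end{proof}

\begin{thebibliography}{99}

\bibitem[Aggarwal et~al.(2011)]{aggarwal}
G.~Aggarwal, A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica, and M.~Sudan.
Derandomization of auctions.
\emph{Games and Economic Behavior}, 72(1):1--11, 2011.

\bibitem[Butler et~al.(2008)]{butler}
S.~Butler, M.~T. Hajiaghayi, R.~D. Kleinberg, and T.~Leighton.
Hat guessing games.
\emph{SIAM Journal on Discrete Mathematics}, 22(2):592--605, 2008.

\bibitem[Chernozhukov et~al.(2021)]{dcp}
V.~Chernozhukov, K.~W\"uthrich, and Y.~Zhu.
Distributional conformal prediction.
\emph{Proceedings of the National Academy of Sciences}, 118(48), 2021.

\bibitem[Dheur and Ben~Taieb(2023)]{dheur}
V.~Dheur and S.~Ben~Taieb.
A large-scale study of probabilistic calibration in neural network regression.
In \emph{International Conference on Machine Learning}, 2023. arXiv:2306.02738.

\bibitem[Garc\'ia~Trillos and Slep\v{c}ev(2015)]{trillos}
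N.~Garc\'ia~Trillos and D.~Slep\v{c}ev.
On the rate of convergence of empirical measures in $\infty$-transportation distance.
\emph{Canadian Journal of Mathematics}, 67(6):1358--1383, 2015. arXiv:1407.1157.

\bibitem[Gy\"orfi and Kohler(2007)]{gyorfi}
L.~Gy\"orfi and M.~Kohler.
Nonparametric estimation of conditional distributions.
\emph{IEEE Transactions on Information Theory}, 53(5):1872--1879, 2007.

\bibitem[Leighton and Shor(1989)]{leighton}
T.~Leighton and P.~Shor.
Tight bounds for minimax grid matching with applications to the average case analysis of algorithms.
\emph{Combinatorica}, 9(2):161--187, 1989.

\bibitem[Lindley(1952)]{lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48(2):277--289, 1952.

\bibitem[Marx et~al.(2022)]{marx}
C.~Marx, S.~Zhao, W.~Neiswanger, and S.~Ermon.
Modular conformal calibration.
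In \emph{International Conference on Machine Learning}, 2022. arXiv:2206.11468.

\bibitem[Robbins(1944)]{robbins}
H.~Robbins.
On distribution-free tolerance limits in random sampling.
\emph{Annals of Mathematical Statistics}, 15(2):214--216, 1944.

\bibitem[Sherman(1950)]{sherman}
B.~Sherman.
A random variable related to the spacing of sample values.
\emph{Annals of Mathematical Statistics}, 21(3):339--361, 1950.

\bibitem[Tudor et~al.(2026)]{tudor}
D.~A. Tudor, D.~Kurowicka, B.~Negyesi, and V.~Zoller.
Retrieving predictive densities from conformal predictive distributions.
arXiv:2609.23350, 2026.

\bibitem[Vovk(2019)]{universal}
V.~Vovk.
Universally consistent conformal predictive distributions.
\emph{Proceedings of Machine Learning Research}, 105:105--122, 2019. arXiv:1708.01902.

\bibitem[Vovk et~al.(2005)]{alrw}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
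Springer, 2005.

\bibitem[Vovk et~al.(2019a)]{calibrators}
V.~Vovk, I.~Petej, P.~Toccaceli, and A.~Gammerman.
Conformal calibrators.
arXiv:1902.06579, 2019a.

\bibitem[Vovk et~al.(2019b)]{lspm}
V.~Vovk, J.~Shen, V.~Manokhin, and M.~Xie.
Nonparametric predictive distributions based on conformal prediction.
\emph{Machine Learning}, 108:445--474, 2019b.

\bibitem[Vovk et~al.(2020)]{split-cpd}
V.~Vovk, I.~Petej, I.~Nouretdinov, V.~Manokhin, and A.~Gammerman.
Computationally efficient versions of conformal predictive distributions.
\emph{Neurocomputing}, 397:292--308, 2020.

\bibitem[Wang et~al.(2026)]{wang}
W.-T. Wang, S.~Tzeng, Y.-T. Fan, and H.-C. Huang.
Calibrated predictive distributions from sample-based generators.
arXiv:2609.19035, 2026.

\end{thebibliography}
\end{document}
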